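\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\x{\mathbf{x}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\tw{\tilde\omega}
\DeclareMathOperator{\avg}{avg}

\title{Sharp convergence of maximum entropy estimates\\ for inverse moment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $v_d$ be the density of maximal Boltzmann-Shannon entropy among those having the same moments up to order $d$ as an unknown density $u$. It is classical that $v_d\to u$ in $L^1$. We find the exact exponents for convergence in stronger norms. On an interval, $\Vert u-v_d\Vert_2^2$ is at most an absolute constant times $\Vert u\Vert_\infty$ times the relative entropy. Hence $v_d\to u$ in mean square for every bounded density, with no continuity or positivity assumption. More generally, $v_d\to u$ in $L^s$ for all $u\in L^r$ if and only if $s\leq 2-1/r$. On a simplex of $\R^n$, $v_d\to u$ in $L^s$ for all $u$ lying between two positive constants if and only if $s\leq 1+1/n$. On every polytope of dimension at least two, mean square convergence fails for some $C^\infty$ densities. As an application, maximum entropy recovers the indicator function of a union of intervals with mean squared error $O(d^{-2})$, whereas no polynomial of degree $d$ does better than order $d^{-1}$.
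\end{abstract}

\section{Introduction}

Suppose that a density $u$ on a compact set $\Omega\subset\R^n$ is known only through its moments up to order $d$. Two reconstructions are in common use. One is the polynomial of degree $d$ with these moments. Henrion, Lasserre and Mevissen \cite{hlm} studied it as the minimizer of the mean squared error, and showed that it converges in $L^2$ for every $u\in L^2$, also after nonnegativity constraints are added. The other is the maximum entropy estimate $v_d$ \cite{jaynes,mead}, which is the exponential of a polynomial of degree $d$. It is harder to compute, but it is positive and it matches the data exactly.

The convergence theory of $v_d$ is due mainly to Borwein and Lewis. They proved weak convergence in \cite{bl1} and $L^1$ convergence in \cite{bl2}, where uniform convergence is also obtained for strictly positive and sufficiently smooth univariate densities. Barron and Sheu \cite{barron} gave rates in relative entropy when $\log u$ has square integrable derivatives. Such rates rest on the fact that $v_d$ is an information projection \cite{csiszar}, a property which singles out this entropy among smooth $f$-divergences \cite{bec}. For discontinuous or singular densities there are encouraging experiments \cite{biswas}. However, we know of no earlier result on convergence in $L^s$, for any $s>1$, which covers all bounded densities, and of no counterexample.

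{\bf Motivation.} The main theoretical argument given in \cite{hlm} in favor of the polynomial estimate is its stronger mode of convergence. This compares a theorem with the absence of a theorem, and leaves open whether maximum entropy also converges in mean square. The question matters most for the densities treated in \cite{hlm}, such as indicator functions, which have jumps and vanish on open sets. For them $\log u$ cannot be approximated by polynomials, and $\log v_d$ may be exponentially large in $d$. The estimate can then have very narrow and very high peaks, which neither the $L^1$ norm nor the entropy detects.

\subsection*{Contribution}

We determine how high these peaks can be. Let $D_d$ be the relative entropy of $u$ with respect to $v_d$; it tends to $0$ by \cite{bl2}.

(a) On an interval we prove, for $1<r\leq\infty$,
\[
\int_\Omega|u-v_d|^{2-1/r}\,dx\;\leq\;C_r\,\Vert u\Vert_r\,D_d^{1-1/r},
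\]
where $C_r$ depends only on $r$ (Theorem \ref{thmMain}). So for bounded densities, every bound on the relative entropy is also a bound on the mean squared error. Away from the endpoints, convergence holds in $L^t$ for all $t<(3r-1)/(r+1)$ (Theorem \ref{thmInt}). The proof writes $\log v_d$ as a quotient of two Cauchy transforms. This identity is familiar from Pad\'e approximation. We combine it with a Calder\'on-Zygmund stopping time to control $\log v_d$ in a complex neighborhood of each peak, independently of $d$.

(b) On a box or a simplex of $\R^n$, if $u$ lies between two positive constants then $v_d\to u$ in $L^{1+1/n}$ (Theorem \ref{thmPos}). On the simplex this exponent is optimal for every $n$ (Theorem \ref{thmSharp}). The counterexample uses a fractional power of $1-z$, which is large while its argument stays under control. We borrow this device from work on Steklov's problem for orthogonal polynomials \cite{adt}; see also \cite{rush}. That problem concerns the reciprocal of the estimate associated with Burg's entropy.

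(c) If $u$ may vanish, then on every polytope the estimates of a generic density in $L^r$ are unbounded in $L^t$ whenever the conjugate exponents satisfy $t'<r'+n$ (Theorem \ref{thmDiv}). The same construction shows that neither exponent in (a) can be increased. It also gives $C^\infty$ densities whose estimates are unbounded in $L^\infty$ if $n=1$, and in $L^2$ if $n\geq2$. Peaks of small mass are known to cause degeneracies for fixed $d$ on unbounded domains \cite{junk}. Here they occur on a fixed compact set, for a single density, as $d\to\infty$.

This settles the comparison made in \cite{hlm}. For general $u\in L^2$, and in several variables even for smooth $u$, the polynomial estimate does converge in a stronger sense. For bounded univariate densities both estimates converge in mean square, and on indicator functions maximum entropy converges faster (Proposition \ref{propJump}).

\subsection*{Outline of the paper}

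Section \ref{secNot} collects the notation and the classical facts that we use. Section \ref{secUni} treats the univariate case and indicator functions. Section \ref{secMulti} deals with multivariate densities bounded away from zero, and Section \ref{secDiv} with divergence for densities that vanish. The cases that remain open are listed in the conclusion.

\section{Notation, definitions and preliminaries}\label{secNot}

\subsection{Notation and definitions}

Throughout, $\Omega\subset\R^n$ is a compact convex polytope with nonempty interior, equipped with Lebesgue measure. It is {\it simple} if each vertex lies on exactly $n$ facets, as for boxes and simplices. A {\it density} is a nonzero, nonnegative, integrable function on $\Omega$; its mass need not be $1$. We write $\R[\x]_d$ for the polynomials of degree at most $d$, $T_k$ for the Chebyshev polynomials, $r'$ for the exponent conjugate to $r$, and $\avg_Ef$ for the mean of $f$ on $E$. The notation $A\lesssim B$ means $A\leq CB$ with $C$ independent of $d$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

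\subsection*{Maximal operators}

For $f$ on $\R$, let $Mf(x)$ be the supremum of $\avg_J|f|$ over the open intervals $J\ni x$, and put
\[
\C f(z)=\int\frac{f(y)\,dy}{y-z},\qquad
\T f(x)=Mf(x)+\sup_{\epsilon>0}\Big|\int_{|y-x|>\epsilon}\frac{f(y)\,dy}{y-x}\Big| .
\]
The operators $M$ and $\T$ are of weak type $(1,1)$ and bounded on $L^s$ for $1<s<\infty$ \cite{stein}. The weak type bound gives Kolmogorov's inequality: $\avg_E(\T f)^a\lesssim(\Vert f\Vert_1/|E|)^a$ for $0<a<1$.

For an interval $I$ with center $x_I$, let $z_I=x_I+4i|I|$. Since ${\rm Im}\,\C f$ is $\pi$ times the Poisson integral of $f$, there is an absolute constant $c_0$ with
\begin{equation}\label{poisson}
\tfrac29\avg_If\;\leq\;{\rm Im}\,\C f(z_I)\;\leq\;c_0\inf_{\overline I}Mf\qquad(f\geq0).
\end{equation}

\subsection*{Polynomial inequalities}

We use the following facts \cite{devore,ditzian}. On a fixed convex body, every $f\in\R[\x]_d$ satisfies $\Vert\nabla f\Vert_\infty\lesssim d^2\Vert f\Vert_\infty$ (Markov), and hence $\Vert f\Vert_\infty\lesssim d^{n}\Vert f\Vert_2$. A univariate polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $T_d(y)$ at $y\geq1$ (Chebyshev). Finally, with $\Delta_d(x)=d^{-1}\sqrt{1-x^2}+d^{-2}$, the Bernstein-Markov inequality in $L^1$ reads
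\begin{equation}\label{bernstein}
\int_{-1}^1\Delta_d^{\,j}\,|f^{(j)}|\,dx\;\lesssim\;\int_{-1}^1|f|\,dx,\qquad f\in\R[x]_d,\quad j=1,2.
\end{equation}

\subsection{Maximum entropy estimation}

For every density $u$ there is a unique $p_d\in\R[\x]_d$ such that $v_d=e^{p_d}$ satisfies
\[
\int_\Omega f\,v_d\,d\x=\int_\Omega f\,u\,d\x,\qquad\forall f\in\R[\x]_d,
\]
and $v_d$ maximizes $-\int v\log v$ under these constraints \cite{mead,bl2}. We write $v_d(u)$ when $u$ varies. By the inverse function theorem $p_d$ depends continuously on the moments. So for all $t$ and $N$ the set
\begin{equation}\label{open}
O_{t,N}=\{u:\ \Vert v_d(u)\Vert_t>N\mbox{ for some }d\}
\end{equation}
is open in the set of densities, for the $L^1$ norm.

Let $H(u,v)=u\log(u/v)-u+v\geq0$. If $u\in L^r$ with $r>1$, then \cite{csiszar,bl2}
\begin{equation}\label{gap}
D_d:=\int_\Omega H(u,v_d)=\min_{q\in\R[\x]_d}\int_\Omega H(u,e^q)\;\to\;0\qquad\mbox{as }d\to\infty.
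\end{equation}
With $\sigma=v-u$, $w=u+v$ and $H=H(u,v)$, we have
\begin{equation}\label{elem}
(\sqrt u-\sqrt v)^2\leq H,\qquad\sigma^2\leq2wH,\qquad|\sigma\log v|\leq H+|\sigma|\,(2+|\log w|).
\end{equation}
The first bound follows from $\log y\geq1-1/y$ with $y=\sqrt{u/v}$, and it implies the second. For the third, $|\sigma|\log(w/v)$ is at most $|\sigma|\log2$ if $u\leq v$, and at most $|\sigma|\log2+u\log(u/v)\leq H+2|\sigma|$ if $u>v$.

\subsection{Problem statement}

By (\ref{gap}) and (\ref{elem}), $v_d\to u$ in $L^1$. Given a class of densities, we ask for which $s>1$ one has $v_d\to u$ in $L^s$ for every $u$ in the class.

\section{The univariate case}\label{secUni}

In this section $\Omega$ is an interval and $u\in L^r$ with $1<r\leq\infty$. We fix $d$, write $v=e^p$ for $v_d$, and extend $u$, $v$, $\sigma$, $w$ and $H$ by zero to $\R$.

\subsection{Locating the peaks}

Let $\kappa=\min\{1/8,\,1/(18c_0)\}$. The first lemma isolates the intervals on which $v$ has much more mass than $u$.

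\begin{lem}\label{lemStop}
There is a family $\mathcal F$ of disjoint open intervals such that $v\leq2Mu/\kappa$ outside their union. Each $I\in\mathcal F$ has a level $\lambda\in2^\Z$, with $\lambda\geq\avg_\Omega u$, such that:
\begin{itemize}
\item[(i)] $I$ is a component of $\{Mv>\lambda\}$, $\ \Omega\not\subset I$, and $\lambda/2\leq\avg_Iv\leq\lambda$;
\item[(ii)] $Mu>\kappa\lambda/2$ on $I$, and $Mu\leq\kappa\lambda$ at some point of $I$;
\item[(iii)] $\lambda|I|\leq8\int_IH$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\lambda\in2^\Z$ and let $I$ be a component of the bounded open set $\{Mv>\lambda\}$. Then $\avg_Iv\leq\lambda$, because $Mv\leq\lambda$ at the endpoints of $I$. Every compact subset of $I$ is covered, with overlap at most two, by subintervals of $I$ on which $v$ has mean above $\lambda$. So $\avg_Iv\geq\lambda/2$.

Call $(\lambda,I)$ admissible if $Mu\leq\kappa\lambda$ at some point of $I$. In that case $\avg_Iu\leq\lambda/8$, and (\ref{elem}) gives
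\[
\avg_IH\;\geq\;\big((\avg_Iv)^{1/2}-(\avg_Iu)^{1/2}\big)^2\;\geq\;\lambda/8 .
\]
Moreover $\Omega\not\subset I$, since $u$ and $v$ have the same mass. This forces $\lambda\geq\avg_\Omega v=\avg_\Omega u$.

Let $\mathcal F$ consist of the admissible intervals not contained in an admissible interval of lower level. Components of different levels are nested or disjoint. So the intervals of $\mathcal F$ are disjoint and they cover all admissible intervals. The component of level $\lambda/2$ containing $I\in\mathcal F$ is not admissible, which gives (ii).

Finally let $x$ lie outside these intervals, with $Mu(x)<\infty$. Choose $\lambda\in2^\Z$ with $\kappa\lambda/2<Mu(x)\leq\kappa\lambda$. As $x$ lies in no admissible interval, $v(x)\leq Mv(x)\leq\lambda<2Mu(x)/\kappa$.
\end{proof}

We call $I\in\mathcal F$ a {\it boundary interval} if it contains an endpoint of $\Omega$, and an {\it interior interval} otherwise. There are at most two boundary intervals.

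\subsection{The height of a peak}

For $\lambda>0$ put $\nu_\lambda=(p-\log\lambda)\,\sigma$. The next lemma is the key step. Its constant is absolute.

\begin{lem}\label{lemPeak}
Let $I\in\mathcal F$ have level $\lambda$. Then
\[
\sup_Iv\;\lesssim\;\lambda\,\big(1+\lambda^{-1}\inf_I\T\nu_\lambda\big)^{\gamma},
\]
with $\gamma=1$ for a boundary interval and $\gamma=1/2$ for an interior interval.
\end{lem}
\begin{proof}
Write $\ell=|I|$ and $\varphi=p-\log\lambda$. For nonreal $z$, the function $x\mapsto(\varphi(x)-\varphi(z))/(x-z)$ is a polynomial of degree less than $d$, so it is orthogonal to $\sigma$. In other words,
\begin{equation}\label{key}
\varphi(z)\,\C\sigma(z)=\C\nu_\lambda(z).
\end{equation}

We first bound $\C\sigma$ from below. By (\ref{poisson}) and Lemma \ref{lemStop},
\[
\lambda/9\leq{\rm Im}\,\C v(z_I)\leq c_0\lambda,\qquad0\leq{\rm Im}\,\C u(z_I)\leq\lambda/18 .
\]
Let $G_1=\C v-{\rm Re}\,\C v(z_I)$, $G_2=\C u-{\rm Re}\,\C u(z_I)$ and $a={\rm Re}\,\C\sigma(z_I)$, so that $\C\sigma=a+G_1-G_2$. On the upper half-plane define
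\[
F=\frac{\lambda^2\,\C\sigma}{(|a|+2\lambda)(G_1+i\lambda)(G_2+i\lambda)} .
\]
Since ${\rm Im}\,G_j\geq0$, we have $|G_j+i\lambda|\geq\max\{\lambda,|G_j|\}$. Therefore
\[
|F|\leq1,\qquad|F(z_I)|\gtrsim1,\qquad|\C\sigma|\geq\lambda|F| .
\]
For $0<y\leq2\ell$, the value $\log|F(z_I)|$ is at most the Poisson integral of $\log|F|\leq0$ over the line ${\rm Im}\,z=y$. Hence
\begin{equation}\label{logF}
\int_{|x-x_I|\leq3\ell}\log\frac1{|F(x+iy)|}\,dx\;\lesssim\;\ell .
\end{equation}

Let $\Delta$ be a disc of radius $\ell$ whose center $\zeta$ is within $\ell$ of $I$. The moduli of the three functions in (\ref{key}) are symmetric about the real axis. So subharmonicity, (\ref{key}), (\ref{logF}) and Jensen's inequality give
\[
\log|\varphi(\zeta)|\;\leq\;\avg_\Delta\log|\varphi|\;\leq\;\log\big(\lambda^{-1}\avg_\Delta|\C\nu_\lambda|\big)+O(1).
\]
For $x_0\in I$ and $z\in\Delta$ we have $|z-x_0|\leq3\ell$. Splitting the Cauchy integral at distance $6\ell$ from $x_0$ gives
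\[
|\C\nu_\lambda(z)|\;\lesssim\;\T\nu_\lambda(x_0)+\int_{|y-x_0|\leq6\ell}\frac{|\nu_\lambda(y)|}{|y-z|}\,dy .
\]
The mean of $1/|y-z|$ over $z\in\Delta$ is at most $2/\ell$. We conclude that
\[
P:=\sup_{{\rm dist}(\zeta,I)\leq\ell}|\varphi(\zeta)|\;\lesssim\;\lambda^{-1}\inf_I\T\nu_\lambda .
\]
By Cauchy's estimates, $|p'|\leq P/\ell$ and $|p''|\leq2P/\ell^2$ on $\overline I$.

Let $x^*$ maximize $v$ on $\overline I\cap\Omega$. We may assume $v(x^*)>e\lambda$. Then $x^*\in I$, and $p'(x^*)=0$ if $I$ is an interior interval. In both cases $v\geq v(x^*)/e>\lambda$ on
\[
S=\{x\in\overline I\cap\Omega:\ |x-x^*|\leq\ell\,(1+P)^{-\gamma}\}.
\]
So $S$ contains no endpoint of $I$. As $\Omega\not\subset I$, it follows that $S\neq\overline I\cap\Omega$, and thus $|S|\geq\ell(1+P)^{-\gamma}$. The lemma follows from $|S|\,v(x^*)/e\leq\int_Iv\leq\lambda\ell$.
\end{proof}

\subsection{Convergence}

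\begin{thm}\label{thmMain}
Let $1<r\leq\infty$. There is a constant $C_r$ such that, for every interval $\Omega$, every density $u\in L^r(\Omega)$ and every $d$,
\begin{equation}\label{main}
\int_\Omega|u-v_d|^{2-1/r}\,dx\;\leq\;C_r\,\Vert u\Vert_r\,D_d^{1-1/r}.
\end{equation}
In particular $v_d\to u$ in $L^{2-1/r}(\Omega)$, and $v_d\to u$ in $L^2(\Omega)$ if $u$ is bounded.
\end{thm}
\begin{proof}
Put $\vartheta=1-1/r$ and $s=1+\vartheta\leq r$. If $D_d=0$ then $u=v$. Otherwise, note that (\ref{main}) is invariant under dilations of $\Omega$ and under multiplication of $u$ by a constant. So we may assume $\Vert u\Vert_r=D_d=1$. We must bound the finite number $N=1+\Vert\sigma\Vert_s$ in terms of $r$.

Outside the intervals of $\mathcal F$, and also wherever $v\leq u$, we have $w\lesssim Mu$ almost everywhere. There $|\sigma|^s\leq(2wH)^\vartheta w^{1-\vartheta}\lesssim H^\vartheta Mu$. By H\"older's inequality,
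\begin{equation}\label{split}
\Vert\sigma\Vert_s^s\;\lesssim\;1+\sum_{I\in\mathcal F}\int_Iv^s .
\end{equation}

{\it The size of $\nu_\lambda$.} On the set $A=\{w>5\}$, either $v>4u$, in which case $w\lesssim H$, or $u>1$ and $w\leq5u$. Hence $\int_Aw\lesssim1$, and H\"older's inequality gives $\int_A|\sigma|(2+\log w)\lesssim N$. Outside $A$ we have $\sigma^2(2+|\log w|)^2\lesssim H$. So by (\ref{elem}),
\[
\nu_\lambda=f_1+f_2-\sigma\log\lambda,\qquad\Vert f_1\Vert_1\lesssim N,\quad\Vert f_2\Vert_2\lesssim1 .
\]
Let $E_\lambda$ be the union of the intervals of level $\lambda$. By Lemma \ref{lemStop}, whenever $E_\lambda$ is nonempty,
\begin{equation}\label{size}
\lambda|E_\lambda|\lesssim1,\qquad\lambda|E_\lambda|^{1/r}\lesssim1 .
\end{equation}
Let $E\subset E_\lambda$ have positive measure and let $0<a<1$. The mapping properties of $\T$ give
\[
\big(\avg_E(\T\nu_\lambda)^a\big)^{1/a}\;\lesssim\;\frac N{|E|}\,\big(1+|E|^{1/2}+|\log\lambda|\,|E|^{1-1/s}\big).
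\]
Since $|E|\lesssim1/\lambda$ and $0<1-1/s\leq1/2$, we obtain
\begin{equation}\label{kolm}
\big(\avg_E(1+\lambda^{-1}\T\nu_\lambda)^a\big)^{1/a}\;\lesssim\;\frac{N\,(1+\lambda^{-3/4})}{\lambda|E|}.
\end{equation}

{\it Boundary intervals.} By Lemma \ref{lemPeak} and (\ref{kolm}) with $E=I$,
\[
\int_Iv^s\;\leq\;\lambda|I|\,(\sup_Iv)^\vartheta\;\lesssim\;N^\vartheta\,\lambda|I|^{1/r}\,(1+\lambda^{-3/4})^\vartheta\;\lesssim\;N^\vartheta .
\]
The last step uses the first bound in (\ref{size}) if $\lambda\leq1$, and the second if $\lambda\geq1$.

{\it Interior intervals.} Let $1<t<(3r-1)/(r+1)$, where the right side means $3$ if $r=\infty$, and put $a=(t-1)/2$. By Lemma \ref{lemPeak} and (\ref{kolm}) with $E=E_\lambda$, the sum of $\int_Iv^t$ over the interior intervals of level $\lambda$ is at most a constant times
\[
\lambda^t\int_{E_\lambda}(1+\lambda^{-1}\T\nu_\lambda)^a\;\lesssim\;N^a\,\lambda^{1+a}\,|E_\lambda|^{1-a}\,(1+\lambda^{-3/4})^a .
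\]
For $\lambda\leq1$ this is $\lesssim N^a\lambda^{5a/4}$. For $\lambda\geq1$ and $r<\infty$ it is $\lesssim N^a\lambda^{1+a-r(1-a)}$, and the exponent is negative by the choice of $t$. For $r=\infty$ only levels $\lambda\lesssim1$ occur. Summing over $\lambda\in2^\Z$,
\begin{equation}\label{interior}
\sum_{I\ {\rm interior}}\int_Iv^t\;\lesssim\;N^{(t-1)/2}.
\end{equation}

As $s<(3r-1)/(r+1)$, we may take $t=s$. Then (\ref{split}) gives $N^s\lesssim N^\vartheta$, that is, $N\lesssim1$.
\end{proof}

Only the two boundary intervals are critical in this proof, so more is true away from the endpoints.

\begin{thm}\label{thmInt}
Let $u\in L^r(\Omega)$ be a density, $1<r\leq\infty$, and let $J$ be a compact interval in the interior of $\Omega$. Then $v_d\to u$ in $L^t(J)$ for all $1\leq t<(3r-1)/(r+1)$.
\end{thm}
\begin{proof}
Since $v_d\to u$ in $L^1$, it suffices to show that $v_d$ is bounded in $L^t(J)$ for each such $t>1$. Outside the intervals of $\mathcal F$ we have $v\lesssim Mu$, and $t<r$. Undoing the normalization in (\ref{interior}) bounds the contribution of the interior intervals by a constant times $\Vert u\Vert_r^{(t-1)r'}D_d^{\,t-(t-1)r'}$, where both exponents are positive.

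A boundary interval $I$ that meets $J$ has $|I|\geq{\rm dist}(J,\partial\Omega)$, and its level satisfies $\avg_\Omega u\leq\lambda\leq2\Vert u\Vert_1/|I|$. So $\Vert\nu_\lambda\Vert_1$ is bounded, by (\ref{elem}) and Theorem \ref{thmMain}. Lemma \ref{lemPeak} and the weak type bound give $\sup_Iv\lesssim\lambda+\Vert\nu_\lambda\Vert_1/|I|\lesssim1$.
\end{proof}

\subsection{Approximating indicator functions}

By (\ref{gap}) and (\ref{main}), any trial polynomial gives a bound on the mean squared error of $v_d$. The next result covers the step function of \cite[\S4.3]{hlm}.

\begin{prop}\label{propJump}
Let $E\neq\Omega$ be a nonempty finite union of nondegenerate closed subintervals of $\Omega$, and let $u=e^f1_E$ with $f$ Lipschitz on $\Omega$. Then
\[
\Vert u-v_d\Vert_2^2\lesssim d^{-2},\qquad\mbox{whereas}\qquad\min_{q\in\R[x]_d}\Vert u-q\Vert_2^2\gtrsim d^{-1}.
\]
\end{prop}
\begin{proof}
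Let $k=\lfloor d/2\rfloor$ and $F(y)=(T_k(y)-1)/(k^2(y-1))$. On $[0,1]$ we have $0\leq F(y)\leq\min\{1,\,2k^{-2}(1-y)^{-1}\}$. For $y\geq1$, Taylor's formula gives $F(y)\geq(k^2-1)(y-1)/6$.

Write $\Omega\setminus E=\Omega\cap\bigcup_j(\alpha_j,\beta_j)$, prolonging beyond $\Omega$ any gap that contains an endpoint of $\Omega$. Let $y_j(x)=1+c(x-\alpha_j)(\beta_j-x)$, with $c>0$ so small that $y_j\geq0$ on $\Omega$. By Jackson's theorem there is $f_d\in\R[x]_d$ with $|f-f_d|\lesssim1/d$. Put $q=f_d-\sum_jF(y_j)$. On $E$ we have $H(u,e^q)\lesssim d^{-2}+\sum_jF(y_j)^2$. Outside $E$ we have $H(u,e^q)=e^q\lesssim\exp(-c'd^2\,{\rm dist}(x,E))$. Both integrals are $O(d^{-2})$, and the first claim follows.

For the second, let $\Omega=[-1,1]$ and let $u$ jump at $\cos\theta_0$, with $0<\theta_0<\pi$. Take an odd Schwartz function $\psi$ with $\int_0^\infty\psi\neq0$ whose Fourier transform vanishes on $[-1,1]$. With $m=d+1$, the number
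\[
m\int_\R(u-q)(\cos\theta)\,\sin\theta\;\psi(m(\theta-\theta_0))\,d\theta
\]
does not depend on $q\in\R[x]_d$, and it has a nonzero limit as $d\to\infty$. By the Cauchy-Schwarz inequality it is $O(\sqrt d\,\Vert u-q\Vert_2)$.
\end{proof}

\section{Multivariate densities bounded away from zero}\label{secMulti}

\subsection{Convergence}

The identity (\ref{key}) is not available in several variables. When $u$ is bounded below, an $L^1$ bound on $p_d$ takes its place.

\begin{thm}\label{thmPos}
Let $\Omega\subset\R^n$ be a simple polytope and let $u$ lie between two positive constants. Then $v_d\to u$ in $L^{1+1/n}(\Omega)$.
\end{thm}
\begin{proof}
Let first $\Omega=[-1,1]^n$. Divide each axis at the points $\cos\theta_j$, $\theta_j=j\pi/d$. This divides $\Omega$ into cells $Q$ whose side lengths satisfy $\ell_i\asymp\Delta_d(x_i)$ for $\x\in Q$.

Let $k=\lceil d/(2n)\rceil$ and $J(\theta)=\big(\sin(k\theta/2)/(k\sin(\theta/2))\big)^4$. Then $J(\theta-\theta_j)+J(\theta+\theta_j)$ is a polynomial in $x=\cos\theta$ of degree at most $d/n$. It is nonnegative on $[-1,1]$, it is $\gtrsim1$ for $|\theta-\theta_j|\leq\pi/d$, and its integral in $x$ is $\lesssim\Delta_d(\cos\theta_j)$. Products of such polynomials have the same integral against $v_d$ and against $u$. Hence
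\begin{equation}\label{cellmass}
\int_Qv_d\;\lesssim\;|Q| .
\end{equation}
Put $P_Q(f)=\sum_i\ell_i\sup_Q|\partial_if|$. Shrink $Q$ by the factor $1+P_Q(p_d)$ towards a maximum point of $v_d$ in $Q$. On the resulting box $v_d\geq e^{-1}\sup_Qv_d$. So (\ref{cellmass}) gives
\begin{equation}\label{cell}
\sup_Qv_d\lesssim(1+P_Q(p_d))^n,\qquad\int_Qv_d^{1+1/n}\lesssim|Q|\,(1+P_Q(p_d)).
\end{equation}
Next, every smooth $g$ satisfies $|Q|\sup_Q|g|\leq\sum_{\alpha\in\{0,1\}^n}\ell^\alpha\int_Q|\partial^\alpha g|$. Taking $g=\partial_if$ and using (\ref{bernstein}) in each variable, we get
\begin{equation}\label{mz}
\sum_Q|Q|\,P_Q(f)\;\lesssim\;\Vert f\Vert_1,\qquad f\in\R[\x]_d .
\end{equation}

With $y=p_d-\log u$ we have $H(u,v_d)=u(e^y-1-y)\gtrsim\min\{|y|,y^2\}$. So $p_d\to\log u$ in $L^1$. Given $\epsilon>0$, fix a polynomial $q$ with $\Vert q-\log u\Vert_1<\epsilon$. For large $d$ we have $\Vert p_d-q\Vert_1<2\epsilon$, and $P_Q(q)\leq1$ for all cells.

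On the cells with $P_Q(p_d-q)\leq1$, (\ref{cell}) gives $v_d\leq C_1$ with $C_1$ independent of $\epsilon$. By (\ref{cell}) and (\ref{mz}), the other cells contribute $O(\epsilon)$ to $\int v_d^{1+1/n}$. Thus $\int_{\{v_d>C_1\}}v_d^{1+1/n}\to0$. Together with $L^1$ convergence this proves the theorem for a box.

In a simple polytope, every point is the origin of affine coordinates in which $\Pi\subset\Omega\subset L\Pi$, where $\Pi=[0,1]^m\times[-1,1]^{n-m}$ and $L\geq1$. Each cell of $\Pi$ that meets $\frac12\Pi$ is covered by boundedly many cells of $L\Pi$ of comparable volume. So the test polynomials of $L\Pi$ give (\ref{cellmass}) for these cells, while (\ref{mz}) holds on $\Pi$. We obtain convergence on $\frac12\Pi$, and finitely many such sets cover $\Omega$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{thm}\label{thmSharp}
Let $\Omega\subset\R^n$ be a simplex, $n\geq1$, and let $t>1+1/n$. There is a density $u$ lying between two positive constants such that $\sup_d\Vert v_d\Vert_t=\infty$.
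\end{thm}

We construct the estimate first, as a train of peaks which grow towards a vertex. Up to small errors, the moments see only the local mean and the first harmonic of this train. The first harmonic can be reduced without changing any moment, and it is then also the first harmonic of a bounded positive function.

\medskip
\begin{proof}
{\it Step 1: reduction.} Let $\Omega=\{\x\geq0:\rho\leq1\}$ with $\rho=x_1+\cdots+x_n$. Put $\rho=\sin^2(\theta/2)$ and $z=e^{i\theta}$. Functions of $\rho$ become even functions on the circle $|\theta|\leq\pi$, and Lebesgue measure becomes a multiple of $\omega\,d\theta$, where $\omega=|1-z|^{2n-1}|1+z|$. Let $\mathbb T_d$ be the space of real trigonometric polynomials of degree at most $d$. Its even elements are the polynomials of degree at most $d$ in $\rho$. By homogeneity, two functions $u,v$ of $\rho$ have the same moments up to order $d$ if and only if $(u-v)\omega$ is orthogonal to $\mathbb T_d$.

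Let $\mathcal U$ be the set of functions of $\rho$ with values in $[1/C_0,C_0]$, where $C_0$ will depend only on $n$ and $t$. It is complete for the $L^1$ norm. The smooth even functions $u_0$ with values in $(1/C_0,C_0)$ and equal to $1$ near $\theta=0$ are dense in it. For each such $u_0$ we construct $u^{(d)}\in\mathcal U$ with $u^{(d)}\to u_0$ in $L^1$ and $\Vert v_d(u^{(d)})\Vert_t\to\infty$. The open sets (\ref{open}) are then dense in $\mathcal U$, and Baire's theorem completes the proof.

\smallskip
{\it Step 2: notation.} Fix $0<\epsilon\leq1/4$ such that $\alpha=2n-\epsilon$ satisfies $\alpha(t-1)>2$, and put $\eta=\sin(\pi\epsilon/2)<1/2$. Let $\delta>0$ be small in terms of $n$ and $\epsilon$, let $d\to\infty$, and set
\[
h=1-\Big(1-\frac1{\delta^3d}\Big)z,\qquad\tw=|h|^{2n-1}|1+z| .
\]
In this proof, the constants in $\lesssim$ and $\asymp$ depend only on $n$ and $\epsilon$. The symbols $O$ and $o$ may also depend on $\delta$ and $u_0$. We have $|h|\asymp|\theta|+1/(\delta^3d)$, and $|h(\theta)|\lesssim|h(\theta')|(1+d|\theta-\theta'|)$ with distances measured on the circle.

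Call a sequence of functions $b\geq0$ {\it localized} if $b\lesssim1$ for large $d$ and $b\to0$ uniformly outside each neighborhood of $0$. An example is $1/(\delta^3d|h|)$. Write $F\approx G$ if, for some localized $b$,
\[
\Big|\int f\,(F-G)\,d\theta\Big|\;\leq\;\delta\int|f|\,b\,\tw\,d\theta,\qquad\forall f\in\mathbb T_d .
\]
For $f\in\mathbb T_d$ and $|\theta|\leq2$ we have the local Bernstein inequality
\begin{equation}\label{LB}
\tw(\theta)\sum_{j=0}^2d^{-j}|f^{(j)}(\theta)|\;\lesssim\;d\int\frac{|f(\theta')|\,\tw(\theta')}{(1+d|\theta-\theta'|)^2}\,d\theta' .
\end{equation}
Indeed, $(1+z)f$ is reproduced by a smooth frequency cutoff at scale $d$, and the $j$-th derivative of its kernel is $\lesssim d^{1+j}(1+d|\theta|)^{-2n-1}$.

Let $K\in\mathbb T_{d-2}$ be a generalized Jackson kernel: it is even and nonnegative, has integral $1$, and satisfies $K\lesssim d(1+d|\theta|)^{-2n-8}$. Then, for $|\beta|\leq2n+3$,
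\begin{equation}\label{jack}
|F'|\leq|h|^\beta\quad\mbox{implies}\quad|K*F-F|\lesssim|h|^\beta/d .
\end{equation}
The function $\Phi=K*h^{-\alpha/2}$ is a real polynomial in $z$ of degree less than $d$. It satisfies $|\Phi h^{\alpha/2}-1|\lesssim\delta^3$, and $|\Phi^{(j)}|\lesssim|\Phi|\,|h|^{-j}$ for $j\leq3$. Define
\[
B=\frac{|\Phi|^2}{\log d},\qquad\psi=d\,\theta-2\arg\Phi,\qquad
Q=B(1-\cos\psi)=\frac{|\Phi|^2-{\rm Re}(z^d\overline\Phi^2)}{\log d}.
\]
Then $Q\in\mathbb T_d$ is even and nonnegative, and $\psi'\asymp d$. Let $\theta_j$ be the zero of $Q$ with $\psi(\theta_j)=2\pi j$, and let $J_j=\{|\psi-2\pi j|\leq\pi\}$ be its cell.

Let $Z(B)\asymp(1+B)^{-1/2}$ be the mean of $e^{-B(1-\cos y)}$ over $y$, and write
\[
V_B(y)=\frac{e^{-B(1-\cos y)}}{Z(B)}=\sum_{k\in\Z}m_k(B)\,e^{iky},\qquad m_0=1,\quad0\leq m_1\leq1 .
\]
The first two moments of $B(1-\cos y)$ under $V_B$ are $\lesssim\min\{1,B\}$. Differentiating under the integral sign gives $|B\partial_B\log Z|\lesssim1$ and
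\begin{equation}\label{mk}
|(B\partial_B)^jm_k|\lesssim\min\{1,B\},\qquad k\neq0,\quad j=0,1,2 .
\end{equation}
Note that $\min\{1,B\}$ is localized.

\smallskip
{\it Step 3: higher harmonics are invisible.} Fix a smooth even cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Suppose that $|a_k^{(j)}|\leq b\,|h|^{-j}$ on $[-2,2]$ for $j\leq2$ and all $k$, with one localized $b$. We claim that
\begin{equation}\label{harm}
\chi\tw\sum_{|k|\geq2}a_ke^{ik\psi}\;\approx\;0 .
\end{equation}
Two integrations by parts and (\ref{LB}) bound the integral of $f$ against the $k$-th term by $k^{-2}\int|f|\,\tilde b\,\tw$, with one localized $\tilde b$. This handles the sum over $|k|>1/\delta$.

For $2\leq|k|\leq1/\delta$, write the $k$-th term as $z^{kd}(1+z)F$, where $|F'|\lesssim|k|\,|h|^{2n-2}$. The function $z^{kd}(1+z)(K*F)$ is orthogonal to $\mathbb T_d$. By (\ref{jack}), the remainders add up to $\lesssim\delta^{-2}\,\tw/(d|h|)$. This proves (\ref{harm}).

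\smallskip
{\it Step 4: the estimate.} We construct an even $p\in\mathbb T_d$ with
\begin{equation}\label{model}
e^p\omega\;\approx\;u_0\tw\,V_B(\psi).
\end{equation}
Equality would hold for $p=A^*-Q$, where $A^*=\log\big(u_0\tw/(\omega Z(B))\big)$. Put $A=K*A^*$. The derivative of $A^*-\log u_0$ is $\lesssim1/|\theta|$, so
\begin{equation}\label{Aerr}
|A-A^*|\lesssim\frac1{d|\theta|}+o(1)\quad\mbox{for }|\theta|\geq\frac1d,\qquad\Vert A\Vert_\infty=O(\log d).
\end{equation}
This is accurate enough except on the cells with $|j|\leq1/\delta$, which we adjust one by one.

As a polynomial in $\rho$, $Q$ has a simple zero at $0$ and double zeros at $\rho_j=\sin^2(\theta_j/2)$ for $1\leq j\leq1/\delta$. Let $L_0$ and $L_j$ be the multiples of $Q/\rho$ and $Q/(\rho-\rho_j)^2$ that equal $1$ at $\theta_0=0$ and at $\theta_j$, respectively. On these cells $B$ is of exact order $d^\alpha/\log d$. Hence $\Vert L_j\Vert_\infty=O(1)$, and $L_j=O(Q\,d^{-\alpha}\log d)$ outside $J_j\cup J_{-j}$. Define $c_j$ and $p$ by
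\[
e^{A(\theta_j)+c_j}\int_{J_j}e^{-Q}\omega=\int_{J_j}\tw\,V_B(\psi),\qquad
p=A-Q+\sum_{0\leq j\leq1/\delta}c_jL_j .
\]
Both integrals lie between fixed powers of $d$, so $c_j=O(\log d)$.

Let $|j|\leq1/\delta$. By Bernstein's inequality, $p+Q=A(\theta_j)+c_{|j|}+o(1)$ for $|\theta-\theta_j|\leq d^{-5/4}$. On the rest of $J_j$ we have $Q\geq d$, since $\alpha\geq7/4$. So on $J_j$ the two sides of (\ref{model}) have the same mass up to a factor $1+o(1)$, and both are concentrated within $d^{-5/4}$ of $\theta_j$. On every cell $\int_{J_j}V_B(\psi)\lesssim1/d$. By (\ref{LB}), the difference of the two sides, restricted to these cells, is $\approx0$.

On the other cells $p=A-Q(1+O(1/d))$. Distinguishing $Q\leq\sqrt d$ from $Q>\sqrt d$, we get $e^p=(1+o(1))e^{A-Q}+o(1)$. Now apply (\ref{Aerr}), together with (\ref{LB}) on the cells that meet $[-1,1]$ and with $V_B=1+o(1)$ elsewhere. This gives (\ref{model}).

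On $J_0$, the measure $e^p\omega\,d\theta$ has mass of exact order $d^{-2n}$. A fixed fraction of it lies in $|\theta|\leq d^{-1}B(0)^{-1/2}$, a set of $\omega$-measure $O(d^{-2n}B(0)^{-n})$. By H\"older's inequality and $\alpha(t-1)>2$,
\begin{equation}\label{blow}
\int e^{tp}\omega\,d\theta\;\geq\;c\,d^{-2n}\,(d^\alpha/\log d)^{n(t-1)}\;\to\;\infty .
\end{equation}

{\it Step 5: reducing the first harmonic.} Let
\[
Y=\frac z{1+(1-z)\log\log d},\qquad G=\eta\,h^{2n-1}(1+z)\,Y,\qquad g=\frac{G\,e^{2i\arg\Phi}}{\tw},
\]
and put $\gamma=m_1(B)-g$. Then $\tw ge^{i\psi}=z^dG$. This is orthogonal to $\mathbb T_d$, because $G$ is analytic on the closed unit disc and $G(0)=0$. The function $|Y|\leq1$ is localized, and $|g^{(j)}|\lesssim|Y|\,|h|^{-j}$ on $[-2,2]$ for $j\leq2$.

We claim that $|\gamma|\leq1-\eta^2/4$. Where $m_1\leq1/4$ this follows from $|g|\leq\eta$. Elsewhere $B\gtrsim1$, so $|\theta|^\alpha\lesssim1/\log d$ and $Y=1+o(1)$. Then
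\[
|g-\eta e^{i\beta}|\lesssim\delta^3+o(1),\qquad\beta=(2n-1-\alpha)\arg h=-(1-\epsilon)\arg h .
\]
As $|\arg h|<\pi/2$, we have $\cos\beta\geq\eta$. Therefore
\[
|m_1-\eta e^{i\beta}|^2\;\leq\;m_1^2-2m_1\eta^2+\eta^2\;\leq\;1-\eta^2,
\]
and the claim follows for small $\delta$.

The even function
\[
P=\frac{1-|\gamma|^2}{|1-\gamma e^{i\psi}|^2}=1+2\,{\rm Re}\sum_{k\geq1}\gamma^ke^{ik\psi}
\]
thus lies between $\eta^2/8$ and $8/\eta^2$. Outside each neighborhood of $0$, the functions $P-1$, $V_B(\psi)-1$ and $g$ tend to $0$ uniformly. By (\ref{mk}) and the bounds on $g$ and $\gamma$, (\ref{harm}) applies to the harmonics of both $V_B(\psi)$ and $P$. Hence
\[
u_0\tw\,(V_B(\psi)-P)\;\approx\;\chi\tw\,(V_B(\psi)-P)\;\approx\;2\chi\,{\rm Re}(z^dG)\;\approx\;2\,{\rm Re}(z^dG)\;\approx\;0 .
\]
With (\ref{model}) this gives $e^p\omega\approx u_0P\tw$.

\smallskip
{\it Step 6: the density.} Let $S=\{|\theta|\leq\delta/d\}$ and $X=\int|f|\,\tw\,(1+d|\theta|)^{-2}$ for $f\in\mathbb T_d$. By (\ref{LB}), $\int_S|f|\tw\lesssim\delta X$. In particular, for small $\delta$ at least half of the integral $X$ comes from the complement $S^c$. Since $\omega\leq2\tw$, there is an even localized $b$ with
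\[
\Big|\int f\,\big(e^p\omega-1_S\,\omega-1_{S^c}\,u_0P\tw\big)\Big|\;\leq\;\delta\int_{S^c}|f|\,b\,\tw,\qquad\forall f\in\mathbb T_d .
\]
By the Hahn-Banach theorem, the functional on the left equals $\int_{S^c}fR\,\tw$ for some function $R$ with $|R|\leq\delta b$. By symmetry we may take $R$ even. Put
\[
u^{(d)}=1\ \mbox{ on }S,\qquad u^{(d)}=(u_0P+R)\,\tw/\omega\ \mbox{ on }S^c .
\]
Then $u^{(d)}$ and $e^p$ have the same moments up to order $d$.

Fix $\delta$ so small that $|R|\leq\eta^2/16$ for large $d$. On $S^c$ we have $1/2\leq\tw/\omega\lesssim\delta^{-8n}$. So on the neighborhood of $0$ where $u_0=1$, the values of $u^{(d)}$ lie in $[1/C_0,C_0]$ for some $C_0$ depending only on $n$ and $\epsilon$. Outside each neighborhood of $0$, $u^{(d)}\to u_0$ uniformly. Thus $u^{(d)}\in\mathcal U$ for large $d$, and $u^{(d)}\to u_0$ in $L^1$. Finally $v_d(u^{(d)})=e^p$, and (\ref{blow}) applies.
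\end{proof}

\section{Divergence for densities with zeros}\label{secDiv}

Let $\Omega$ be any polytope, with a vertex at the origin. Let $\mathcal S$ be the cone of smooth nonnegative functions on $\Omega$ that vanish near the origin. Denote by $X_r$ its closure in $L^r$, and by $X_{\rm sm}$ its closure in $C^\infty(\Omega)$, in both cases with the zero function removed. For $r<\infty$, $X_r$ is the set of all densities in $L^r$. The set $X_\infty$ consists of the continuous densities vanishing at the origin. These are Baire spaces, and a property is called {\it generic} if it holds on a dense $G_\delta$ subset.

\begin{thm}\label{thmDiv}
Let $1<r\leq\infty$ and $1<t\leq\infty$.
\begin{itemize}
\item[(i)] If $t'<r'+n$, then $\sup_d\Vert v_d\Vert_t=\infty$ for generic $u\in X_r$.
\item[(ii)] If $t'\leq n$, then $\sup_d\Vert v_d\Vert_t=\infty$ for generic $u\in X_{\rm sm}$.
\item[(iii)] If $\Omega=[-1,1]$ and $t'<r'+1/2$, there is a density $u\in L^r$, continuous if $r=\infty$, whose estimates are unbounded in $L^t([-\frac12,\frac12])$.
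\end{itemize}
\end{thm}

For $n=1$ the condition in (i) reads $t>2-1/r$, and the condition in (iii) reads $t>(3r-1)/(r+1)$. So the exponents in Theorems \ref{thmMain} and \ref{thmInt} are optimal.

In the proof, the estimate has a peak of mass $m$ and width $w$ in a region where the density is almost zero. We exchange this peak for a bump of the same mass and much larger width $W$, and repair the moments elsewhere.

\medskip
\begin{proof}
Let $\rho$ be a linear function, positive on $\Omega\setminus\{0\}$, with maximum $1$ on $\Omega$. For small $y$, the set $\{\rho\leq y\}$ has volume $cy^n$ and diameter $O(y)$. For $0<a<1$ let $K=\{\rho\geq a\}$. Let $\chi=e^{-1/(\rho-a)}$ where $\rho>a$, and $\chi=0$ elsewhere.

The functions $u^*=e^q\chi$, with $q$ a polynomial and $0<a<1$, are dense in all the spaces above. Indeed, if $u\in\mathcal S$ vanishes for $\rho\leq2a$, approximate $\log(u/\chi+\epsilon)$ by polynomials in $C^\infty$. We fix such a $u^*$ and perturb it.

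\smallskip
{\it Step 1: extrapolation.} Define $R>1$ by $(R+R^{-1})/2=(1+a)/(1-a)$. We claim that, uniformly for $f\in\R[\x]_d$,
\begin{equation}\label{extra}
\sup_\Omega|f|\leq R^d\sup_K|f|,\qquad\sup_K|f|^2\leq e^{o(d)}\int f^2\chi .
\end{equation}
For the first bound, apply Chebyshev's inequality on segments ending at a point where $\rho=1$. The same argument bounds $\sup_K|f|$ by $R_1^d\sup_{\{\rho\geq a_1\}}|f|$, where $R_1\to1$ as $a_1\downarrow a$. On the convex body $\{\rho\geq a_1\}$ the weight $\chi$ is bounded below and $\Vert f\Vert_\infty\lesssim d^n\Vert f\Vert_2$. This gives the second bound.

\smallskip
{\it Step 2: the estimate.} Fix $\beta>0$ and a small $\eta>0$. Let $k\to\infty$ and $d=2k+1$. Put
\[
T(\rho)=T_k\Big(\frac{1+a-2\rho}{1-a}\Big),\qquad\tau=T(0)^2\asymp R^d,
\]
\[
W=\tau^{-(1+\eta)/(1+\beta)},\qquad m=W^\beta,\qquad w=\tau^{-1+\eta}.
\]
For small $\eta$, the ratio $W/w$ grows exponentially with $k$.

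Let $S(\rho)=\sum_{0\leq j<\sqrt k}(1+a-\rho)^j$ and $q_k=q-S(\rho)$. Comparing coefficients gives $|S^{(i)}|\leq i!\,S^{i+1}$. So each derivative of $e^{q_k}$ is $O(e^{-S/2})$. Moreover $S\to1/(\rho-a)$ for $\rho>a$, and $S\geq\sqrt k$ for $\rho\leq a$. By the Arzel\`a-Ascoli theorem, $e^{q_k}\to u^*$ in $C^\infty$. Now define
\[
L=\log(mw^{-n})-q_k(0),\qquad Z=\frac{T(\rho)^2}\tau\Big(\frac\rho w-L\Big),\qquad v=e^{q_k-Z}.
\]
Then $\log v\in\R[\x]_d$, and $|L|$ and $|\nabla q_k|$ are at most $e^{O(\sqrt k)}$. By Markov's inequality, $T^2/\tau=1+O(k^2\rho)$. Therefore
\begin{equation}\label{spike}
v=(1+o(1))\,mw^{-n}\,e^{-(1+o(1))\rho/w}\quad\mbox{for }\rho\leq2W,\qquad\Vert v\Vert_t\gtrsim mw^{-n/t'} .
\end{equation}

{\it Step 3: removing the peak.} Let $\zeta=\zeta_0(\rho/W)$, where $\zeta_0$ is smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We claim that $\zeta v\to u^*$ in $C^\infty$.

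On $K$ we have $|T|\leq1$. So $Z$ is exponentially small there, and by Markov's inequality so is each of its derivatives.

Let $W\leq\rho\leq a$. Then $\rho/w\geq2|L|$, so $Z>0$. For $y\geq1$ we have $0\leq T_k^{(i)}(y)\leq k^{2i}T_k(y)$, because the zeros of $T_k$ lie in $(-1,1)$ and $T_k'(1)=k^2$. Hence $|Z^{(i)}|\lesssim(k^2/\rho)^iZ$, and the derivatives of order $i$ of $\zeta v$ are
\[
\lesssim\;(k^2/\rho)^i\,e^{-\sqrt k/2}\,e^{-Z/2}.
\]
This tends to $0$ uniformly for $\rho\geq k^{-3}$. For $W\leq\rho\leq k^{-3}$ it does too, since then $Z\geq W/(4w)$ is exponentially large. The claim follows.

\smallskip
{\it Step 4: repairing the moments.} By (\ref{spike}), $\int(1-\zeta)v\asymp m$. Let $b=c_kW^{\beta-n}\zeta_0'(\rho/W)$, with $c_k\asymp1$ chosen so that $\int b=\int(1-\zeta)v$. On $\R[\x]_d$ consider the functional $\ell(f)=\int f\,((1-\zeta)v-b)$. It vanishes on constants, and $mW=\tau^{-1-\eta}$. So Markov's inequality and (\ref{extra}) give
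\[
|\ell(f)|\;\lesssim\;mW\sup_\Omega|\nabla f|\;\lesssim\;d^2\tau^{-\eta}\sup_K|f| .
\]
Let $h\in\R[\x]_d$ be the polynomial with $\int fh\chi=\ell(f)$ for all $f\in\R[\x]_d$. Taking $f=h$ and using (\ref{extra}), we get $\sup_K|h|\leq e^{o(d)}\tau^{-\eta}$. So $h\chi\to0$ in $C^\infty$. Also $|h\chi|\leq\zeta v$ for large $k$, because $\zeta v\gtrsim e^{-\sqrt k}$ on $K$. Hence
\[
u_k=\zeta v+b+h\chi
\]
belongs to $\mathcal S$ and has the same moments as $v$ up to order $d$. Thus $v_d(u_k)=v$, and $u_k-b\to u^*$ in $C^\infty$.

\smallskip
{\it Step 5: the choice of $\beta$.} By (\ref{spike}), $\Vert v\Vert_t\to\infty$ for small $\eta$ provided that $n/t'>\beta/(1+\beta)$, that is,
\begin{equation}\label{cond}
t'<n+n/\beta .
\end{equation}
The bump $b$ tends to $0$ in $L^r$ if $\beta>n/r'$, and in $C^j$ if $\beta>n+j$. In case (i), some $\beta>n/r'$ satisfies (\ref{cond}). In case (ii), every $\beta$ does. In both cases each neighborhood of $u^*$ meets each open set (\ref{open}), and Baire's theorem applies.

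For (iii), consider functions of $\rho=x^2$. Their moments up to order $2d$ agree if and only if their moments in $\rho$ up to order $d$ agree for the measure $\rho^{-1/2}d\rho$ on $[0,1]$. For this measure $\{\rho\leq y\}$ has mass $2y^{1/2}$. The univariate proof applies with $n$ replaced by $1/2$ in $L$, $b$, (\ref{spike}) and (\ref{cond}), and the peak is located at $x=0$.
\end{proof}

\begin{rem}
{\rm Taking $r=t=2$ in (i), we see that in every dimension the maximum entropy estimates of a generic square integrable density are unbounded in $L^2$. By (ii), for $n\geq2$ this happens even for some $C^\infty$ densities. For $n=1$, (ii) shows that strict positivity cannot be dropped from the uniform convergence theorem of \cite{bl2}, even for $C^\infty$ densities.}
\end{rem}

\section{Conclusion}

Maximum entropy estimates converge in mean square for all bounded densities on a polytope if and only if the dimension is one. In that case the mean squared error is bounded by the relative entropy, with a constant independent of the number of moments. The exact exponent of convergence is $2-1/r$ for densities in $L^r$ on an interval, and $1+1/n$ for densities between two positive constants on a simplex of $\R^n$.

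Three cases are not settled here. The first is the limiting exponent $(3r-1)/(r+1)$ in Theorem \ref{thmInt}. The second is whether Theorem \ref{thmSharp} holds on a box of dimension $n\geq2$, where our counterexamples have zeros. The third is whether, for $n\geq2$, some exponent $s>1$ works for all bounded densities, including those that vanish. By Theorem \ref{thmDiv}, such an exponent cannot exceed $1+1/n$.

\begin{thebibliography}{99}
\bibitem{adt}
A. Aptekarev, S. Denisov, D. Tulyakov. On a problem by Steklov. J. Amer. Math. Soc. 29(4):1117--1165, 2016.
\bibitem{barron}
A. R. Barron, C.-H. Sheu. Approximation of density functions by sequences of exponential families. Ann. Statist. 19(3):1347--1369, 1991.
\bibitem{bec}
J. Bec, T. Le Corre, A. Garivier. On minimum divergence for distribution reconstruction. arXiv:2610.21872, 2026.
\bibitem{biswas}
P. Biswas, A. K. Bhattacharya. Function reconstruction as a classical moment problem: a maximum entropy approach. arXiv:1004.4928, 2010.
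\bibitem{bl1}
J. M. Borwein, A. S. Lewis. On the convergence of moment problems. Trans. Amer. Math. Soc. 325(1):249--271, 1991.
\bibitem{bl2}
J. M. Borwein, A. S. Lewis. Convergence of best entropy estimates. SIAM J. Optim. 1(2):191--205, 1991.
\bibitem{csiszar}
I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3(1):146--158, 1975.
\bibitem{rush}
S. Denisov, K. Rush. Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in{\rm BMO}$. arXiv:1601.03367, 2016.
\bibitem{devore}
R. A. DeVore, G. G. Lorentz. Constructive approximation. Springer, Berlin, 1993.
\bibitem{ditzian}
Z. Ditzian, V. Totik. Moduli of smoothness. Springer, New York, 1987.
\bibitem{hlm}
D. Henrion, J. B. Lasserre, M. Mevissen. Mean squared error minimization for inverse moment problems. Appl. Math. Optim. 70(1):83--110, 2014. arXiv:1208.6398.
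\bibitem{jaynes}
E. T. Jaynes. Information theory and statistical mechanics. Phys. Rev. 106(4):620--630, 1957.
\bibitem{junk}
M. Junk. Maximum entropy for reduced moment problems. Math. Models Methods Appl. Sci. 10(7):1001--1025, 2000.
\bibitem{mead}
L. R. Mead, N. Papanicolaou. Maximum entropy in the problem of moments. J. Math. Phys. 25(8):2404--2417, 1984.
\bibitem{stein}
E. M. Stein. Singular integrals and differentiability properties of functions. Princeton Univ. Press, 1970.
\end{thebibliography}
\end{document}
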